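# Kernel estimation of nonlinear dynamics driven by long-range dependent noise

Claude

*Autonomous unpublished manuscript*

## Summary

We study a nonparametric autoregression of order $k$ driven by linear noise that may be long-range dependent. The noise has unknown, absolutely summable autoregressive coefficients and an unknown positive Lipschitz innovation density. Under smoothness and moment conditions, and a bound on the influence of presample noise, the autoregression function is identified up to an additive constant if and only if it has no linear common factor. In that case, given $k$, a Hölder class of order $s$ and bounds on the noise law, a corrected kernel estimator recovers the centred function on any sufficiently large cube with integrated squared error of order $n^{-2s/(2s+k)}$. This is the minimax rate, and it is the same as for independent noise. Normality, mixing and contractive dynamics are not required. A data-driven bandwidth matches the best bandwidth in a fine grid, up to a term of smaller order than this rate. If the function is affine outside a known bounded set, and the noise is stationary with mean zero and autocovariances $O(j^{-\alpha})$, $0<\alpha<1$, estimating the additive constant adds exactly $n^{-\alpha}$ to the minimax rate.

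*Some key words:* Bandwidth selection; Common factor; Identifiability; Long memory; Minimax rate; Nonlinear autoregression.

## 1. Introduction

Suppose that a time series is generated by

$$x_t=g(X_t)+\varepsilon_t,\qquad X_t=(x_{t-1},\ldots,x_{t-k})\quad(t=1,\ldots,n),\tag{1}$$

where $g$ is an unknown smooth function, the starting values are observed and $\{\varepsilon_t\}$ is serially dependent. We have in mind long-range dependent noise, whose autocovariances $\gamma(j)$ decay like $j^{-\alpha}$ with $0<\alpha<1$. The problem is to estimate $g$ from one realisation, without a parametric model for the noise. Since $X_t$ is built from past noise, $E(\varepsilon_t\mid X_t)$ does not in general vanish, and kernel regression of $x_t$ on $X_t$ estimates the wrong function. Indeed $g$ need not be identified, because a linear $g$ can be absorbed into the noise.

Ray & Tsay (1997) combine nonlinearity with long memory by taking the nonlinear part to be a trend in time, and they propose a plug-in bandwidth based on an estimate of $\alpha$. For a twice differentiable trend, the squared error is then of order $n^{-4\alpha/(4+\alpha)}$ (Hall & Hart, 1990). However, they describe their motivating example, the Great Salt Lake, as a nonlinear system under persistent climatic forcing, and hydrologists model its volume through lagged values (Lall, Sangoyomi & Abarbanel, 1996). Model (1) expresses that description directly.

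With independent noise, (1) behaves like ordinary regression (Robinson, 1983; Grama & Neumann, 2006), for which the optimal rate is $n^{-2s/(2s+k)}$ (Stone, 1982). Regression on a separate covariate series with correlated errors is treated by Xiao et al. (2003), Linton & Mammen (2008) and Liu, Chen & Yao (2010). For a random design independent of the errors, Efromovich (1999) and Yang (2001) show that long memory affects the rate only through the level of the regression function. That independence fails in (1). In continuous time, Comte & Marie (2019) estimate a strictly contractive scalar drift under fractional Brownian noise; the computable form of their estimator uses the Hurst index and two paths with nearby starting values. Dieball et al. (2026) study how correlated noise conceals the drift of a one-dimensional system and how the drift may be reconstructed.

Here we characterise identifiability in (1) for every order $k$, and we show that unknown linear memory does not slow the estimation of the shape of an identified $g$. The dynamics may be chaotic or have several stable states, and $\alpha$ is never estimated. Section 2 constructs the estimator and its bandwidth. The assumptions and results are in § 3, and § 4 gives examples and limitations. All proofs are in the Appendix.

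## 2. Estimation of the dynamics

### 2·1. *Common factors*

We suppose that

$$\varepsilon_t=\sum_{j=1}^{t-1}\phi_j\varepsilon_{t-j}+r_t+e_t,\tag{2}$$

where the $e_t$ are independent innovations with mean zero and density $p$, and $r_t$ is the contribution of the unobserved presample noise. Define power series $a(z)=\sum a_jz^j=1-\sum\phi_jz^j$ and $\sum\psi_jz^j=1/a(z)$. The mean of $x_t$ given the whole past is

$$\mu_t=g(X_t)+\sum_{j=1}^{t-1}\phi_j\{x_{t-j}-g(X_{t-j})\}+r_t.\tag{3}$$

Call $g$ *reducible* on an interval $I$ if there are an integer $1\le d\le k$, real numbers $c_0=1,c_1,\ldots,c_d$ and a continuous function $g_0$ of $k-d$ variables such that, on $I^{k+1}$,

$$u_0-g(u_1,\ldots,u_k)=\sum_{j=0}^dc_j\{u_j-g_0(u_{j+1},\ldots,u_{j+k-d})\}+\text{constant}.\tag{4}$$

Otherwise $g$ is *irreducible*. We allow $c_d=0$, so a function that does not depend on $u_k$ is reducible. A model of order zero has constant $g$ and is irreducible. Condition (4) is a nonparametric version of the common factor restriction of econometrics (Sargan, 1980).

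### 2·2. *Recovering the function from the conditional mean*

Fix $I=[-A,A]$ and put $w=3k-1$. Averages over a coordinate are taken with the uniform distribution on $I$, and $\|\cdot\|$ is the $L^2$ norm on the relevant cube. Let $g^\circ$ be $g$ minus its average over $I^k$.

For $1\le l\le2k$, define $\Delta_l:L^2(I^w)\to L^2(I^k)$ as follows. Average over all coordinates except $u_l,\ldots,u_{l+k-1}$, subtract from the result its average over $u_l$, and rename these $k$ coordinates $v_1,\ldots,v_k$. This is a form of marginal integration (Tjøstheim & Auestad, 1994).

Put $G_0(v)=-v_1$ and $G_l=\Delta_lg$, where $g$ has arguments $u_1,\ldots,u_k$. For $1\le l\le k$, let $\Pi_l$ be the orthogonal projection of $L^2(I^k)$ onto the functions of $v_1,\ldots,v_{k-l+1}$, and let $\Pi_l=0$ for $l>k$. Then $\Pi_lG_l=G_l$ and, by telescoping,

$$g^\circ(u)=\sum_{l=1}^kG_l(u_l,\ldots,u_k).$$

For $t\ge3k$, replace $x_{t-j}$ by $u_j$ in (3) for $j=1,\ldots,w$, holding the earlier past fixed. This gives

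$$m(u)=\sum_{j=0}^{2k-1}a_jg(u_{j+1},\ldots,u_{j+k})-\sum_{j=1}^{2k}a_ju_j+\text{terms free of }u_1,\ldots,u_{2k}.\tag{5}$$

The operator $\Delta_l$ annihilates every term free of $u_l$, and it maps $g(u_{j+1},\ldots,u_{j+k})$ to $G_{l-j}$ when $j<l$. Hence, whatever the earlier past,

$$\Delta_lm=H_l,\qquad H_l=\sum_{j=0}^la_jG_{l-j}\quad(l=1,\ldots,2k).\tag{6}$$

With $H_0=G_0$, inversion gives $G_l=\sum_{j=0}^l\psi_jH_{l-j}$. Therefore $\psi=(\psi_1,\ldots,\psi_{2k})$ is a zero of the least squares criterion

$$\mathrm{RSS}(\beta;H)=\sum_{l=1}^{2k}\Big\|(1-\Pi_l)\sum_{j=0}^l\beta_jH_{l-j}\Big\|^2\qquad(\beta_0=1).\tag{7}$$

Moreover $g^\circ=\ell_\psi+L_\psi m$, where

$$\ell_\beta(u)=-\sum_{l=1}^k\beta_lu_l,\qquad(L_\beta m)(u)=\sum_{l=1}^k\Big(\Pi_l\sum_{j=0}^{l-1}\beta_j\Delta_{l-j}m\Big)(u_l,\ldots,u_k).$$

Thus only $2k$ features of the noise filter are needed to pass from $m$ to $g^\circ$. How well (7) determines them is measured by $\tau(g)\ge0$, where

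$$\tau(g)^2=\min_{c_1^2+\cdots+c_{2k}^2=1}\ \sum_{l=1}^{2k}\Big\|(1-\Pi_l)\sum_{j=1}^lc_jG_{l-j}\Big\|^2.\tag{8}$$

As a smallest singular value, $\tau$ is Lipschitz in $g\in L^2(I^k)$.

### 2·3. *A preliminary forecast*

The construction uses the constants $s$ and $B$ and the function $p_0$ in the assumptions of § 3. Put

$$\theta=\frac{2s}{2s+k},\qquad\zeta=\tfrac12\min\{\theta^2,\tfrac12(1-\theta)\},\qquad\Lambda=n^{\zeta/(2k+6)}.$$

Take a smallest set of functions $g'$ satisfying Assumption 1 such that every function satisfying it is uniformly within $n^{-\theta/2}$ of some $g'$ on $[-\Lambda,\Lambda]^k$. Take also all $\phi'\in\mathbb R^n$ that are averages of $\lceil n^{1/2}\rceil$ vectors, each equal to zero or to $\pm B$ times a coordinate vector. Each candidate pair $(g',\phi')$ gives a forecast $f_t$, by substitution in (3) with $r_t$ omitted.

Let $N=\lfloor n/(9k)\rfloor$, and divide the times $1,\ldots,9kN$ into $3N$ consecutive blocks of length $3k$. Group these into three consecutive parts of $N$ blocks each. For $t$ in block $b$, let $\hat\mu_t$ be the weighted average of the candidate forecasts, with weights proportional to

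$$\exp\Big\{-\eta\sum_{j=1}^{3k(b-1)}(x_j-f_j)^2\Big\},\qquad\eta=(400kB^4\Lambda^2)^{-1}.$$

This is exponentially weighted forecasting; see Cesa-Bianchi & Lugosi (2006, Ch. 3). From the first part, compute

$$\tilde p(y)=\frac{n^{1/3}}{6kN}\sum_{t=1}^{3kN}1\big(|x_t-\hat\mu_t-y|\le n^{-1/3}\big),$$

and let $\hat p(y)$ be the point of $[p_0(y),B]$ nearest to $\tilde p(y)$.

### 2·4. *A corrected kernel estimator*

The forecast has to learn the whole noise filter, and our bound on its mean squared error is no better than $n^{-1/2}$. We now correct it so that its error enters only through a product of two errors.

Let $t=3kb$ be the last time in block $b$, and put $U_b=(x_{t-1},\ldots,x_{t-w})$. For $0\le i\le w$, substitute $u$ for $U_b$ in the formulae for $\mu_{t-i}$ and $\hat\mu_{t-i}$, and call the results $m_{bi}(u)$ and $\hat m_{bi}(u)$. These functions involve only $u_{i+1},\ldots,u_w$ and are determined before the block begins. The conditional density of $U_b$ at that time, and its estimate, are

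$$q_b(u)=\prod_{i=1}^wp\{u_i-m_{bi}(u)\},\qquad\hat q_b(u)=\prod_{i=1}^w\hat p\{u_i-\hat m_{bi}(u)\}.$$

For blocks in the second part, let $J_b=1\{\max_i|\hat m_{bi}(0)|\le T\}$, where $T$ is the least positive integer for which $\sum J_b\ge N/2$. On $Q=[-A-1,A+1]^w$, define a signed measure $\nu$ by

$$\int\chi\,d\nu=\frac1{\sum J_b}\sum_bJ_b\Big\{\int_Q\chi(u)\hat m_{b0}(u)\,du+1(U_b\in Q)\chi(U_b)\frac{x_{3kb}-\hat\mu_{3kb}}{\hat q_b(U_b)}\Big\},\tag{9}$$

with sums over the second part. Define $\nu'$ in the same way from the third part, with its own $T$. The correction in (9) is the augmented inverse weighting of Robins, Rotnitzky & Zhao (1994), which Kennedy et al. (2017) combine with kernel smoothing for independent data.

Let $K$ be a bounded symmetric kernel on $[-1,1]$ with integral one and vanishing moments of orders $1,\ldots,\lceil s\rceil-1$. For $0<h\le1$, let $K_h$ be the product kernel of bandwidth $h$ in the appropriate dimension, and put

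$$\hat M_h(u)=\int K_h(u-u')\,\nu(du')\quad(u\in I^w),\qquad\hat H_l(h)=\Delta_l\hat M_h,\qquad\hat H_0(h)=G_0.$$

### 2·5. *Algorithm for estimating the function and the bandwidth*

**Algorithm.**

*Step* 1. Compute the forecasts $\hat\mu_t$, the estimate $\hat p$ and the measures $\nu$ and $\nu'$.

*Step* 2. With $h_0=1/\log n$, let $\hat\psi$ minimise $\mathrm{RSS}\{\beta;\hat H(h_0)\}$.

*Step* 3. Put $\hat g_h=\ell_{\hat\psi}+L_{\hat\psi}\hat M_h$.

*Step* 4. Over the grid $\mathcal H=\{e^{-j/\log n}:j=0,1,\ldots,\lfloor\log^2n\rfloor\}$, let $\hat h$ minimise

$$\mathrm{CV}(h)=\|\hat g_h\|^2-2\langle\hat g_h,\ell_{\hat\psi}\rangle-2\int_{I^w}L_{\hat\psi}^*\hat g_h\,d\nu',$$

where $L_\beta^*$ is the adjoint of $L_\beta$. The estimate of $g^\circ$ is $\hat g_{\hat h}$.

## 3. Asymptotic results

Fix $s>0$, $B\ge1$, finite constants $B_1,B_2,\ldots$ and a positive continuous function $p_0$. The Hölder norm of order $s$ is the sum of the supremum norms of the derivatives of orders $0,\ldots,\lceil s\rceil-1$ and the Hölder constants, with exponent $s-\lceil s\rceil+1$, of the highest of these. Let $\mathcal F_0$ be a $\sigma$-field, and let $\mathcal F_t$ be generated by $\mathcal F_0$ and $e_1,\ldots,e_t$.

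*Assumption* 1. We have $|g(0)|\le B$ and, for every $v\in\mathbb R^k$, the Hölder norm of order $s$ of $g-g(v)$ on $v+[-1,1]^k$ is at most $B$.

*Assumption* 2. Equation (2) holds with $\sum|\phi_j|\le B$. The starting values and the $r_t$ are $\mathcal F_0$-measurable, and $\sum_{t=1}^nE(r_t^2)\le Bn^{1/2}$ for all $n$.

*Assumption* 3. The $e_t$ are independent and identically distributed, independent of $\mathcal F_0$, with mean zero. Their density has Lipschitz constant at most $B$ and satisfies $p_0\le p\le B$.

*Assumption* 4. For all $j$ and $t$, including the starting times, $E|x_t|^j\le B_j$. Also $E|e_1|^j\le B_j$ for all $j$.

Assumption 2 covers the usual long memory models, and Assumption 4 excludes explosive behaviour; see § 4. Stationarity is not assumed.

**Proposition 1.** *Let $g$ be continuous. Then $\tau(g)>0$ if and only if $g$ is irreducible on $I$. Further, $g$ is irreducible on $\mathbb R$ if and only if it is irreducible on $[-A,A]$ for all large $A$.*

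A *representation* of a series is a model (1) satisfying Assumptions 1–4, with any choice of $s$, the bounds and $p_0$, that gives the series its distribution. A model of lower order also counts as one of order $k$, with unused starting values.

**Theorem 1.** *Suppose that Assumptions 1–4 hold.*

(i) *If $g$ is irreducible on $\mathbb R$, every representation of order $k$ has the same function $g$, up to an additive constant.*

(ii) *If $g$ is reducible on $\mathbb R$, there are infinitely many representations of order $k$ whose functions have nonconstant differences.*

(iii) *There is always a representation of order at most $k$ that is irreducible on $\mathbb R$. Its order is unique, and its function is unique up to an additive constant.*

Let $\mathcal P$ be the class of models that satisfy Assumptions 1–4 and $\tau(g)\ge\tau_0$, for a fixed $\tau_0>0$. A bound $Y_n=O_p(y_n)$ is uniform over a class if $\limsup_n\sup\mathrm{pr}(|Y_n|>Cy_n)\to0$ as $C\to\infty$, the supremum being over the class.

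**Theorem 2.** *Uniformly over $\mathcal P$, for any nonrandom sequence $h\in(0,1]$,*

$$\|\hat g_h-g^\circ\|^2=O_p\{h^{2s}+(nh^k)^{-1}+n^{-\theta-\zeta}\},\tag{10}$$

*and the selected bandwidth satisfies*

$$\|\hat g_{\hat h}-g^\circ\|\le\min_{h\in\mathcal H}\|\hat g_h-g^\circ\|+O_p(n^{-(\theta+\zeta)/2}).\tag{11}$$

*In particular, $\|\hat g_{\hat h}-g^\circ\|^2=O_p(n^{-2s/(2s+k)})$.*

For $k=1$ and $s=2$, a bandwidth of order $n^{-1/5}$ thus gives squared error of order $n^{-4/5}$, however small $\alpha$ is. In trend estimation both orders depend on $\alpha$.

Long memory does affect the level of $g$. For $0<\alpha<1$, let $\mathcal P_\alpha$ consist of the models in $\mathcal P$ for which $g$ agrees with an affine function outside $[-A/2,A/2]^k$, and the noise is stationary with mean zero and $|\gamma(j)|\le Bj^{-\alpha}$ for $j\ge1$.

**Theorem 3.** *There is an estimator $\check g$, not depending on $\alpha$, such that $\|\check g-g\|^2=O_p(n^{-\theta}+n^{-\alpha})$ uniformly over $\mathcal P_\alpha$.*

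Neither rate can be improved, even when the law of the noise is known.

**Theorem 4.** *Fix a stationary zero-mean Gaussian noise satisfying Assumptions 2 and 3, whose spectral density $f$ is bounded away from zero. Let $B$ and the $B_j$ be sufficiently large and $\tau_0$ sufficiently small. Then, for some $c>0$,*

$$\liminf_{n\to\infty}\ \inf_{\tilde g}\ \sup\ \mathrm{pr}(\|\tilde g-g^\circ\|^2\ge cn^{-\theta})>0,$$

*where the infimum is over all estimators and the supremum is over the models in $\mathcal P$ with this noise. If also $\gamma(j)=O(j^{-\alpha})$ and $f(\lambda)|\lambda|^{1-\alpha}$ is bounded away from zero, the same holds with $\mathcal P_\alpha$, $g$ and $n^{-\theta}+n^{-\alpha}$ in place of $\mathcal P$, $g^\circ$ and $n^{-\theta}$.*

## 4. Examples and limitations

Suppose that stationary zero-mean noise satisfies $\varepsilon_t=\sum_{j\ge1}\phi_j\varepsilon_{t-j}+e_t$, with $\phi_j=O(j^{-(3-\alpha)/2})$ and $\gamma(j)=O(j^{-\alpha})$. Then

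$$E(r_t^2)\le2\sum_{i\ge t}|\phi_i|\sum_{l\ge0}|\phi_{i+l}\gamma(l)|=O\Big(\sum_{i\ge t}i^{-2}\Big)=O(t^{-1}).$$

The sum in Assumption 2 is therefore only $O(\log n)$. This covers every causal invertible ARFIMA filter with differencing parameter in $[0,\tfrac12)$, and it requires no regular behaviour of $\phi_j$ or $\gamma(j)$.

Assumption 4 holds if the innovations, noise and starting values have bounded moments of all orders and $|g(u)|\le C+\rho\max_i|u_i|$ with $0<\rho<1$. Indeed, $y_t=\max_{0\le i<k}\rho^{i/k}|x_{t-i}|$ satisfies $y_t\le\rho^{1/k}y_{t-1}+C+|\varepsilon_t|$. This condition does not restrict the dynamics on any bounded set.

When $k=1$, reducible means affine. When $k\ge2$, no term on the right of (4) involves both $u_1$ and $u_k$, so any interaction between the first and last lags makes $g$ irreducible. Interaction is not necessary: comparison with (4) shows that the Hénon-type function $g_1(u_1)+bu_2$ is irreducible whenever $b\ne0$ and $g_1$ is not affine. On the other hand, $g_1(u_1)+b\{u_1-g_1(u_2)\}$ is reducible however nonlinear $g_1$ may be.

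The results concern statistical accuracy only. The candidate set in § 2·3 grows faster than any power of $n$, and we make no claim about computation or finite-sample performance. The estimator uses $k$, $s$, $B$ and $p_0$. We do not know whether Theorem 3 holds without its restriction on $g$ outside a bounded set.

## Appendix

### *Proofs*

*Proof of Proposition* 1. Let $F$ be a continuous function of finitely many of $u_0,u_1,\ldots\in I$. Form $F_i$ by averaging $F$ over $u_0,\ldots,u_{i-1}$, subtracting the further average over $u_i$, and renaming $u_i,u_{i+1},\ldots$ as $v_1,v_2,\ldots$. Call the polynomial $\sum_iF_i(v)z^i$ the symbol of $F$. By telescoping,

$$F=\text{constant}+\sum_iF_i(u_i,u_{i+1},\ldots).$$

Conversely, take any polynomial whose coefficients are continuous functions of finitely many variables, with zero average over $v_1$. It is the symbol of the function defined by this sum. The shift $(SF)(u_0,u_1,\ldots)=F(u_1,u_2,\ldots)$ multiplies the symbol by $z$. Also, $F$ depends only on $u_0,\ldots,u_k$ if and only if $F_i$ depends only on $v_1,\ldots,v_{k-i+1}$ for $i\le k$ and vanishes for $i>k$. The symbol of $g-u_0$ is $G(z;v)=\sum_{i=0}^kG_i(v)z^i$.

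Suppose that (4) holds, and let $c(z)=\sum c_jz^j$. Then $S(g_0-u_0)$ depends only on $u_0,\ldots,u_k$ and has symbol $\{z/c(z)\}G$. The coefficients of $z,\ldots,z^{2k}$ in $z/c(z)$ form a nonzero vector at which the sum in (8) vanishes. Thus $\tau(g)=0$.

Conversely, let $\tau(g)=0$. We may assume that $g$ depends on $u_k$, since otherwise it is reducible. By (8), there is a polynomial $c\ne1$ of degree at most $2k$, with $c(0)=1$, such that

$$cG\equiv\tilde G\pmod{z^{2k+1}},$$

where $\tilde G$ has degree at most $k$ and is the symbol of a function of $u_0,\ldots,u_k$. We use the cross-relation argument of blind channel identification (Xu et al., 1995). For all $v,v'$, the polynomial

$$\tilde G(z;v)G(z;v')-\tilde G(z;v')G(z;v)$$

has degree at most $2k$ and is divisible by $z^{2k+1}$, so it is zero.

Suppose that the polynomials $G(\cdot\,;v)$ have no common complex zero. Then $\sum_i\pi_i(z)G(z;v^i)=1$ for finitely many points $v^i$ and real polynomials $\pi_i$. It follows that $\tilde G=\pi G$, where $\pi=\sum_i\pi_i\tilde G(\cdot\,;v^i)$ and $\pi(0)=1$. The function $\pi(S)(g-u_0)$ depends on $u_{k+\deg\pi}$, which forces $\pi=1$. Hence $(c-1)G\equiv0$ modulo $z^{2k+1}$. Since $G(0;v)=-v_1$, this gives $c=1$, a contradiction.

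There is therefore a common zero $z_0\ne0$. Now let $c$ be the real polynomial of least degree $d\in\{1,2\}$ with $c(z_0)=0$ and $c(0)=1$. The polynomial $G/c$ has constant term $G_0$, and its coefficients are linear combinations of the $G_i$. It is thus the symbol of some $g_0(u_1,u_2,\ldots)-u_0$, and $g-u_0=c(S)(g_0-u_0)+\text{constant}$. As $c_d\ne0$, comparing the last variable on each side shows that $d\le k$ and that $g_0$ depends only on $u_1,\ldots,u_{k-d}$. This is (4).

For the second assertion, reducibility passes to subintervals. It suffices to show that a function reducible on every $[-A,A]$ is reducible on $\mathbb R$, and again we may assume that it depends on $u_k$. For large $A$, consider the polynomials $c$ of exact degree $d\in\{1,2\}$ for which (4) holds on $[-A,A]$. This set is nonempty by the preceding argument, finite because its members divide $G(\cdot\,;v)$, and decreasing in $A$. Some $c$ therefore works for all $A$. The symbol determines $g_0$ up to a constant on each cube, so the versions with $g_0(0)=0$ agree and give (4) on $\mathbb R$. □

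The next four lemmas use Assumptions 1–4 but not irreducibility, and all their bounds are uniform. We write $C$ for constants depending only on $k$, $A$, $K$ and the quantities fixed in § 3. Put

$$\delta^2=\Lambda^{k+2}(n^{-\theta}+n^{-1/2}).$$

Since $(1+\theta)\min(\theta,\tfrac12)=\theta+2\zeta$ and $\Lambda^{2k+6}=n^\zeta$, we have

$$\Lambda^2\delta^2\to0,\qquad\Lambda^2\delta^{2+2\theta}=O(n^{-\theta-\zeta}),\qquad\theta+\zeta<1.\tag{A1}$$

Assumption 1 gives $|g(u)|\le B(2+\max_i|u_i|)$, so the $\varepsilon_t$ have bounded moments. Let $\Omega_n$ be the event that all $|x_t|$ and $|e_t|$ with $t\le n$ are at most $\Lambda$. By Assumption 4, $\mathrm{pr}(\Omega_n)\to1$.

We use the following inequality of Dubins & Savage (1965). If a martingale $M_j$ starts at zero and has summed conditional variances $V_j$, then

$$\mathrm{pr}(M_j\ge\lambda V_j+y\text{ for some }j)\le(1+\lambda y)^{-1}\quad(\lambda,y>0).\tag{A2}$$

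Finally, put $D_{bi}=\hat m_{bi}-m_{bi}$ and

$$Z_b=E\Big[\min\Big\{1,\sum_{i=0}^wD_{bi}(U_b)^2\Big\}\,\Big|\,\mathcal F_{3k(b-1)}\Big].$$

**Lemma A1.** *Both $\sum_t(\hat\mu_t-\mu_t)^2$ and $\sum_bZ_b$ are $O_p(n\delta^2)$. On any fixed bounded interval, the $L^2$ norm of $\hat p-p$ is $O_p(\delta)$.*

*Proof.* A Hölder ball of order $s$ on a fixed $k$-dimensional cube has uniform $\epsilon$-entropy at most $C\epsilon^{-k/s}$ (van der Vaart & Wellner, 1996, Theorem 2.7.1). Cover $[-\Lambda,\Lambda]^k$ by $O(\Lambda^k)$ such cubes and discretise the value of $g$ at each centre. There are at most $(2n+1)^{\lceil n^{1/2}\rceil}$ vectors $\phi'$. The number $n_*$ of candidate pairs thus satisfies

$$\log n_*\le C(\Lambda^kn^{1-\theta}+n^{1/2}\log n).$$

We find a good candidate by Maurey's sampling argument (Pisier, 1981). Let a random vector equal $B\,\mathrm{sgn}(\phi_j)$ times the $j$th coordinate vector with probability $|\phi_j|/B$ for $j\le n$, and zero otherwise. Its mean is $(\phi_1,\ldots,\phi_n)$. Averaging $\lceil n^{1/2}\rceil$ independent copies and computing variances shows that some nonrandom candidate $\phi'$ satisfies

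$$\sum_{t\le n}E\Big\{\sum_{j<t}(\phi_j'-\phi_j)\varepsilon_{t-j}\Big\}^2\le Cn^{1/2}.$$

Pair it with a $g'$ within $n^{-\theta/2}$ of $g$ on $[-\Lambda,\Lambda]^k$. For this pair,

$$f_t-\mu_t=(g'-g)(X_t)-\sum_{j<t}\phi_j'(g'-g)(X_{t-j})+\sum_{j<t}(\phi_j'-\phi_j)\varepsilon_{t-j}-r_t,$$

so that $\sum(f_t-\mu_t)^2=O_p(n^{1-\theta}+n^{1/2})$.

On $\Omega_n$, every candidate has $|x_t-f_t|\le8B^2\Lambda$. Its vector $y$ of errors in a block therefore lies in the ball $|y|^2\le1/(2\eta)$, on which $\exp(-\eta|y|^2)$ is concave. By Jensen's inequality, each block multiplies the total unnormalised weight by at most $\exp\{-\eta\sum(x_t-\hat\mu_t)^2\}$, where the sum is over the block. Multiplying over blocks gives

$$\sum(x_t-\hat\mu_t)^2\le\sum(x_t-f_t)^2+\eta^{-1}\log n_*.$$

Substituting $x_t=\mu_t+e_t$, we obtain on $\Omega_n$

$$\sum(\hat\mu_t-\mu_t)^2\le\sum(f_t-\mu_t)^2+2\sum e_t(\hat\mu_t-f_t)+Cn\delta^2.$$

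By (A2), the middle term is at most

$$\tfrac14\sum(\hat\mu_t-f_t)^2+O_p(1)\le\tfrac12\sum(\hat\mu_t-\mu_t)^2+\tfrac12\sum(f_t-\mu_t)^2+O_p(1).$$

This proves the first bound. The minimum in the definition of $Z_b$ has conditional variance at most $Z_b$. Hence (A2) gives $\sum Z_b\le2\sum(\hat\mu_t-\mu_t)^2+O_p(1)$, which proves the second.

Given $\mathcal F_{t-1}$, the residual $x_t-\hat\mu_t$ has density $p(\cdot+\hat\mu_t-\mu_t)$. Thus $\tilde p-p$ is the sum of an average of martingale differences, with expected squared $L^2(\mathbb R)$ norm $O(n^{-2/3})$, and a function bounded by

$$B\Big\{n^{-1/3}+(3kN)^{-1}\sum_{t\le3kN}|\hat\mu_t-\mu_t|\Big\}=O_p(\delta).$$

Finally, $|\hat p-p|\le|\tilde p-p|$. □

By (3) and Assumption 1, each of $m_{bi}-m_{bi}(0)$ and $\hat m_{bi}-\hat m_{bi}(0)$ is a sum of functions of at most $k$ coordinates, whose Hölder norms on $Q$ have sum at most $C$. This holds whatever the earlier observations and the weights may be. In particular, these functions are bounded on $Q$ by a constant $C_0$.

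**Lemma A2.** *For each $T$ there are positive constants $c_T$ and $C_T$ with the following property. If $Z_b<c_T$ and $\min\{|m_{bi}(0)|,|\hat m_{bi}(0)|\}\le T$ for every $i$, then, for every $i$,*

$$|D_{bi}(0)|\le2C_0+1,\qquad\int_QD_{bi}^2\le C_TZ_b,\qquad\sup_Q|D_{bi}|\le C_TZ_b^{\theta/2}.$$

*Proof.* We prove the first inequality by downward induction from $i=w$. If it holds for all $j>i$, then $|m_{bj}|\le T+3C_0+1$ on $Q$ for these $j$. Since $p\ge p_0$, the conditional probability that coordinates $i+1,\ldots,w$ of $U_b$ all lie in $[-A-1,A+1]$ is at least some $c_T\in(0,1]$. If the inequality failed at $i$, we would have $|D_{bi}(U_b)|>1$ on this event, and so $Z_b\ge c_T$.

It follows that all the $D_{bi}$ are bounded on $Q$, and that $q_b$ is bounded below there. The definition of $Z_b$ now gives the second inequality.

For the third, decompose $D_{bi}$ into its analysis of variance components under the uniform distribution on $Q$. Components involving more than $k$ coordinates vanish. The others are orthogonal projections of $D_{bi}$, so their $L^2$ norms are at most $C_TZ_b^{1/2}$, and the nonconstant ones have bounded Hölder norm. On any subcube of side $\lambda\le1$, such a component is within $C\lambda^s$ of its Taylor polynomial. Equivalence of norms on polynomials of fixed degree therefore bounds it by $C_T(\lambda^s+\lambda^{-k/2}Z_b^{1/2})$. Take $\lambda=Z_b^{1/(2s+k)}$; the case $Z_b=0$ is trivial. □

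**Lemma A3.** *Let $\bar M=\sum J_bm_{b0}/\sum J_b$. Then $\nu(du)=\{\bar M(u)+R(u)\}\,du+W(du)$, where*

$$\int_QR^2=O_p(n^{-\theta-\zeta}),\qquad\Big\|\int\chi\,dW\Big\|^2=O_p(n^{-1}).$$

*The second bound holds for any function $\chi$ with values in a separable Hilbert space that is determined by the earlier parts of the sample and satisfies $\int_Q\|\chi\|^2\le1$. The same statements hold for $\nu'$, with terms $\bar M'$, $R'$ and $W'$.*

*Proof.* We first show that the selected $T$ is $O_p(1)$. By (3),

$$|m_{bi}(0)|\le|\mu_{3kb-i}|+C\Big(1+\max_{1\le j\le w+k}|x_{3kb-j}|\Big).\tag{A3}$$

The right side has bounded expectation. Given $\epsilon>0$, Markov's inequality provides $T_1$ such that, with probability at least $1-\epsilon$, at most $N/4$ blocks have $\max_i|m_{bi}(0)|>T_1$. By Lemma A1, only $o_p(N)$ blocks have $Z_b\ge c_{T_1}$. By Lemma A2, all remaining blocks have $\max_i|\hat m_{bi}(0)|\le T_1+2C_0+1$. This proves the claim.

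Since the divisor in (9) is at least $N/2$, it now suffices to bound the unnormalised sums for each fixed integer $T$. Constants may depend on $T$. For fixed $T$, the indicator $J_b$ is determined before block $b$, and $\hat q_b$ is bounded below on $Q$ when $J_b=1$.

The conditional mean of the expression in braces in (9) is the integral over $Q$ of $\chi$ times

$$\hat m_{b0}-D_{b0}q_b/\hat q_b=m_{b0}+R_b,\qquad R_b=D_{b0}(\hat q_b-q_b)/\hat q_b.$$

Put $R=\sum J_bR_b/\sum J_b$, and let $W$ collect the centred terms.

Call a block with $J_b=1$ regular if $Z_b<c_T$, and irregular otherwise. For a regular block, compare $\hat q_b$ and $q_b$ factor by factor. The density $p$ is Lipschitz, both $p$ and $\hat p$ are bounded, and $\hat m_{bi}$ is free of $u_i$. Lemma A2 therefore gives

$$\|\hat q_b-q_b\|\le C(Z_b^{1/2}+\|\hat p-p\|),$$

where the last norm is over a fixed bounded interval. Consequently

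$$\|R_b\|\le CZ_b^{\theta/2}(Z_b^{1/2}+\|\hat p-p\|).$$

By Jensen's inequality and Lemma A1, the sum of these bounds is $O_p(n\delta^{1+\theta})$. There are $O_p(n\delta^2)$ irregular blocks. On $\Omega_n$, (A3) shows that $|D_{b0}|$ and $|R_b|$ are at most $C\Lambda$ on $Q$ for each of them. Thus $\|R\|=O_p(\delta^{1+\theta}+\Lambda\delta^2)$, and (A1) gives the first assertion.

The centred terms are martingale differences. The $b$th has conditional second moment at most

$$J_b\int_Q\|\chi\|^2\{E(e_1^2)+D_{b0}^2\}\frac{q_b}{\hat q_b^2}\le CJ_b\Big(1+\sup_QD_{b0}^2\Big).$$

The bounds on the right are predictable, and their sum is at most $Cn+O_p(n\Lambda^2\delta^2)$. For a suitable $C'$, the sum is therefore at most $C'n$ with probability tending to one. Stop the martingale just before the running sum exceeds $C'n$. The stopped martingale has second moment at most $C'n$, and Chebyshev's inequality gives the second assertion. □

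Let $g_h=K_h*g$, and let $H_l(h)$ be given by (6) with $g_h$ in place of $g$. The moment conditions on $K$ give $\sup_{I^k}|g_h-g|\le Ch^s$.

**Lemma A4.** *For nonrandom $h\in(0,1]$ and $1\le l\le2k$,*

$$\|\hat H_l(h)-H_l(h)\|^2=O_p\{(nh^k)^{-1}+n^{-\theta-\zeta}\}.$$

*Proof.* Smoothing (5) replaces $g$ by $g_h$, preserves the linear terms and leaves the last terms free of $u_1,\ldots,u_{2k}$. Hence $\Delta_l(K_h*m_{b0})=H_l(h)$ for every $b$, and the same holds for $\bar M$. Young's inequality gives $\|\Delta_l(K_h*R)\|\le C\|R\|$.

The remaining term is $\int\chi\,dW$, with $\chi(u')=\Delta_lK_h(\cdot-u')$. Each of the $w-k$ averaged kernel factors is bounded, so $\|\chi(u')\|^2\le Ch^{-k}$. Apply Lemma A3. □

*Proof of Theorem* 1. For any $\beta$, put $c_j=\sum_{i=1}^j(\beta_i-\psi_i)a_{j-i}$. Then $\mathrm{RSS}(\beta;H)$ equals the sum in (8). The map from $\beta-\psi$ to $c$ is triangular, with unit diagonal and bounded entries. Therefore

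$$\mathrm{RSS}(\beta;H)^{1/2}\ge\tau(g)|\beta-\psi|/C.\tag{A4}$$

For (i), choose $s$, the bounds and $p_0$ to be valid for both representations. By Proposition 1, $\tau(g)>0$ for all large $A$. Lemma A4 shows that $H_l$ is the probability limit of the statistic $\hat H_l(h_0)$, so both representations have the same $H$. By (A4), criterion (7) has only one zero. They therefore have the same $\psi$, the same $G_l$ and the same $g^\circ$ on $I^k$. Let $A\to\infty$.

For (ii), let (4) hold on $\mathbb R$. Set $u_j=0$ for $j>k-d$ and solve (4) recursively for $g_0$. This expresses $g_0$ as an affine function plus a linear combination of the functions $g(u_i,\ldots,u_{k-d},0,\ldots,0)$. Thus $g_0$ satisfies Assumption 1 with a new bound, and

$$\xi_t=x_t-g_0(x_{t-1},\ldots,x_{t-k+d})\quad(t\ge1-d)$$

has bounded moments. Also $\varepsilon_t=\sum_jc_j\xi_{t-j}+\text{constant}$.

By (2), $\xi_t$ is the sum of an $\mathcal F_0$-measurable variable and $\sum_{j<t}\omega_je_{t-j}$, where $\sum\omega_jz^j=1/\{a(z)c(z)\}$. Bounded second moments force $\sum\omega_j^2<\infty$. Since $\sum|a_j|<\infty$, the coefficients of $1/c$ are square summable as well, so $c$ has no zero in $|z|\le1$. In particular $c(1)\ne0$, and the constant in (4) can be absorbed into $g_0$.

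Let $\tilde c$ be any real polynomial of degree at most $d$, with $\tilde c(0)=1$ and no zero in $|z|\le1$. Define $\tilde g$ by $u_0-\tilde g=\tilde c(S)(u_0-g_0)$. The same path $\{x_t\}$ satisfies (1) with function $\tilde g$ and noise $\tilde\varepsilon_t=\sum_j\tilde c_j\xi_{t-j}$, and only Assumption 2 needs checking.

In terms of generating series over $t\ge1$, we have $\varepsilon=c\xi+\iota$ and $\tilde\varepsilon=\tilde c\xi+\tilde\iota$. Here $\iota$ and $\tilde\iota$ are polynomials whose coefficients are linear in $\xi_{1-d},\ldots,\xi_0$. The series $\tilde a=ac/\tilde c$ has absolutely summable coefficients, and

$$\tilde a\tilde\varepsilon=e+r-a\iota+\tilde a\tilde\iota.$$

The coefficients of the last two terms are $\mathcal F_0$-measurable and have summable second moments, so Assumption 2 holds. Different choices of $\tilde c$ give different symbols, which proves (ii).

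For (iii), the choice $\tilde c=1$ gives a representation of order $k-d$. Repeating this step leads to an irreducible representation. Given two of them, apply (i) at the larger order, the case of order zero being trivial. Their functions differ by a constant. An irreducible function of positive order depends on its last argument, so the orders agree. □

*Proof of Theorem* 2. Constants may now depend on $\tau_0$. For large $n$, $\tau(g_{h_0})\ge\tau_0/2$. The criterion $\mathrm{RSS}\{\beta;H(h_0)\}$ vanishes at $\psi$ and satisfies (A4) with $g_{h_0}$ in place of $g$. By Lemma A4 and (A1), replacing $H(h_0)$ by $\hat H(h_0)$ changes the design operator and the response of this linear least squares problem by $O_p(n^{-(\theta+\zeta)/2})$. With probability tending to one, the smallest singular value stays bounded below. Hence

$$|\hat\psi-\psi|=O_p(n^{-(\theta+\zeta)/2}).\tag{A5}$$

The functions $H_l$ and $H_l(h)$ have bounded norms. It follows from (6) that, for all $\beta$,

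$$\|\ell_\beta+L_\beta(K_h*\bar M)-g_h^\circ\|+\|\ell_\beta+L_\beta\bar M'-g^\circ\|\le C|\beta-\psi|.\tag{A6}$$

Therefore

$$\|\hat g_h-g^\circ\|\le Ch^s+C|\hat\psi-\psi|+C(1+|\hat\psi|)\max_l\|\hat H_l(h)-H_l(h)\|,$$

and Lemma A4 gives (10).

For (11), define the linear functional

$$\mathcal E(\varphi)=\langle\varphi,\ell_{\hat\psi}-g^\circ\rangle+\int_{I^w}L_{\hat\psi}^*\varphi\,d\nu'.$$

Then $\mathrm{CV}(h)=\|\hat g_h-g^\circ\|^2-\|g^\circ\|^2-2\mathcal E(\hat g_h)$. Let $E_n$ be the largest value of $|\mathcal E(\varphi)|$ over the $O(\log^4n)$ nonzero differences $\hat g_h-\hat g_{h'}$ with $h,h'\in\mathcal H$, each scaled to have norm one.

Decompose $\nu'$ as in Lemma A3. By (A5), (A6) and the bound on $R'$, all terms except that in $W'$ contribute $O_p(n^{-(\theta+\zeta)/2})$ to $E_n$. The functions $L_{\hat\psi}^*\varphi/(1+|\hat\psi|)$, extended by zero to $Q$, have bounded norms and are determined by the first two parts of the sample. Stacking them into one vector and applying Lemma A3 bounds the contribution of $W'$ by $O_p(n^{-1/2}\log^2n)$. Thus $E_n=O_p(n^{-(\theta+\zeta)/2})$.

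For any $h\in\mathcal H$, the inequality $\mathrm{CV}(\hat h)\le\mathrm{CV}(h)$ gives

$$\|\hat g_{\hat h}-g^\circ\|^2-\|\hat g_h-g^\circ\|^2\le2E_n(\|\hat g_{\hat h}-g^\circ\|+\|\hat g_h-g^\circ\|),$$

which implies (11). The last assertion follows because $\mathcal H$ contains a bandwidth of order $n^{-1/(2s+k)}$. □

*Proof of Theorem* 3. Run the algorithm on the data up to time $n'=\lfloor n/2\rfloor$. Extend the resulting $\hat g$ outside $I^k$ by its least squares affine fit on $I^k\setminus[-A/2,A/2]^k$. Let $\epsilon_n=\|\hat g-g^\circ\|=O_p(n^{-\theta/2})$. Since $g^\circ$ is affine outside the smaller cube, equivalence of norms on affine functions gives $|\hat g-g^\circ|(u)\le C\epsilon_n(1+|u|)$ outside $I^k$.

Let $\check g$ be $\hat g$ plus the average of $x_t-\hat g(X_t)$ over $n'+k<t\le n$. This average differs from the constant $g-g^\circ$ by the average of $\varepsilon_t-(\hat g-g^\circ)(X_t)$. The average of the $\varepsilon_t$ has mean zero and variance $O(n^{-\alpha})$.

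Given $\mathcal F_{n'}$, each of these $X_t$ has a density bounded by $B^k$. The conditional mean of $|\hat g-g^\circ|(X_t)1(X_t\in I^k)$ is therefore at most $C\epsilon_n$. The times with $X_t\notin I^k$ contribute at most $C\epsilon_n$ times the average of $1+|X_t|$, and that average is $O_p(1)$. The result follows. □

*Proof of Theorem* 4. Take zero starting values. Let $\Sigma$ be the covariance matrix of $\varepsilon=(\varepsilon_1,\ldots,\varepsilon_n)^{\mathrm T}$, and write $\Sigma^{-1}=\Gamma^{\mathrm T}\Gamma$ with $\Gamma$ lower triangular. The map from the data to the noise has unit Jacobian. Under the model with function $g_1$, the log likelihood ratio against $g_2$ is therefore

$$(\Gamma\varepsilon)^{\mathrm T}\Gamma y+\tfrac12y^{\mathrm T}\Sigma^{-1}y,\qquad y_t=(g_1-g_2)(X_t).$$

The variable $(\Gamma y)_t$ is a function of $\varepsilon_1,\ldots,\varepsilon_{t-1}$, and $(\Gamma\varepsilon)_t$ has mean zero and is independent of these. Since $f$ is bounded below, the Kullback–Leibler divergence is

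$$\tfrac12E(y^{\mathrm T}\Sigma^{-1}y)\le Cn\sup|g_1-g_2|^2.\tag{A7}$$

Fix a nonzero infinitely differentiable $g_*$ supported in $[-A/2,A/2]^k$. It is not affine on $I^k$. For $k\ge2$ it has a nonzero mixed difference in $u_1$ and $u_k$, as is seen by moving those coordinates to $A$. It is thus irreducible on $I$, and we take $\tau_0<\tau(g_*)$.

Let $h=n^{-1/(2s+k)}$. In $[-A/2,A/2]^k$, place a number $m$ of order $h^{-k}$ of disjoint rescaled copies of a smooth bump with integral zero, each of width $h$ and height $\epsilon h^s$. Add any subset of them to $g_*$. The resulting functions have bounded Hölder norms, the series satisfy $|x_t|\le C+|\varepsilon_t|$, and $\tau\ge\tau_0$ for large $n$. These models belong to $\mathcal P$, and to $\mathcal P_\alpha$ under the additional conditions.

The Varshamov–Gilbert bound provides at least $2^{m/8}$ subsets, any two of which differ in at least $m/8$ places. The corresponding functions, centred or not, are separated in $L^2$ by a constant multiple of $\epsilon h^s$. By (A7) their divergences are at most $C\epsilon^2m$. For small $\epsilon$, this is less than one tenth of the logarithm of their number. Fano's inequality now gives the lower bound $n^{-\theta}$; see Tsybakov (2009, Ch. 2) for both tools.

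For the term $n^{-\alpha}$, compare $g_*$ with $g_*+n^{-\alpha/2}$. For any real vector $y$, Parseval's identity and the Cauchy–Schwarz inequality give

$$(1^{\mathrm T}y)^2\le Cy^{\mathrm T}\Sigma y\int_{-\pi}^{\pi}\frac{\min(n^2,\lambda^{-2})}{f(\lambda)}\,d\lambda\le Cn^\alpha y^{\mathrm T}\Sigma y.$$

Taking $y=\Sigma^{-1}1$ shows that $1^{\mathrm T}\Sigma^{-1}1\le Cn^\alpha$. By the left side of (A7), the two models have bounded divergence, so the sum of the error probabilities of any test between them is bounded away from zero. Their functions are at squared distance $(2A)^kn^{-\alpha}$, which gives the lower bound $n^{-\alpha}$. The larger of the two lower bounds has the order of their sum. □
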